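# Sparse Multiple Kernel Learning with Gaussian Kernels: Optimal Convergence Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how closely $d$ kernels from a large pool can match the optimum $f^*$ of $\ell_1$ regularized multiple kernel learning (MKL). Jin, Yang and Mahdavi bound the gap in the objective by $O(\|f^*\|^2/d)$. We determine how far the factor $1/d$ can be improved, by any algorithm, for Gaussian kernels on $\mathbb R^p$. With $q$ free bandwidths the optimal rate is $\Theta(d^{-2}\ln^{2q-2}d)$, so geometric convergence is impossible even on the real line. With a full metric the rate is $\Theta(d^{-1-1/p})$, and it becomes $\Theta(d^{-1-1/(p-1)})$ when $p\ge3$ and the regularization parameter is held fixed. A single bandwidth parameter confined to $[1,\Lambda]$ does allow geometric convergence, with exponent $\pi^2/(\ln\Lambda+O(1))$. The upper bounds assume nothing about the sample or about independence of the kernels.

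**Keywords:** multiple kernel learning, sparsity, Gaussian kernels, lower bounds

## 1. Introduction

The accuracy of a kernel classifier depends on its kernel, and MKL lets the data choose one by combining the members of a pool (Lanckriet et al., 2004; Micchelli and Pontil, 2005). A standard pool consists of Gaussian kernels that differ in a bandwidth, in one bandwidth per feature, or in an entire metric. Every kernel in the final combination must be evaluated at test time. It is therefore useful to know how much is lost by keeping only $d$ of them.

Several lines of work bear on this question. For $N$ examples, some optimal combination uses at most $N+1$ kernels (Argyriou et al., 2005). Greedy selection gives an error of $O(1/d)$ regardless of $N$, which is optimal for general features (Shalev-Shwartz et al., 2010), and Sindhwani and Lozano (2011) apply greedy selection to kernels. Faster rates are known for compact or smoothly parameterized dictionaries of functions (Makovoz, 1996; Siegel and Xu, 2024). In MKL, however, each kernel contributes an infinite-dimensional ball, the parameter set is unbounded, and the input distribution is arbitrary. Studies of statistical rates (Koltchinskii and Yuan, 2010; Suzuki and Sugiyama, 2013) assume a sparse target and address a different question.

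Our starting point is the work of Jin et al. (2013). Their Theorem 1 shows that a greedy method comes within $2\|f^*\|^2/(d-1)$ of the regularized optimum. They also give a geometric rate for the unregularized loss, whose proof needs the column spaces of different kernel matrices to be linearly independent. This fails for nondegenerate Gaussian kernels on distinct inputs, where every kernel matrix has full rank. In that case a single kernel already interpolates the labels, so the regularized objective is the meaningful one. We know of no matching bounds for it on any Gaussian family.

**Outline of contributions.** We study the smallest number $\rho_d$ that can replace $2/(d-1)$ in the bound above.

- We turn lower bounds on Gram matrices into MKL instances on which every choice of $d$ kernels from the pool is poor.
- For one bandwidth parameter in $[1,\Lambda]$, we show that $\rho_d$ decays geometrically, with exponent between $\pi^2/\ln(16\Lambda)$ and $\pi^2/\ln\frac{\Lambda+1}2$ (Theorem 4).
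- For $q$ free bandwidths, we show that $\rho_d=\Theta(d^{-2}\ln^{2q-2}d)$ (Theorem 6).
- For a full metric, we show that $\rho_d=\Theta(d^{-1-1/p})$, and that fixing the regularization parameter lowers the effective dimension by exactly one when $p\geq3$ (Theorem 9).

Section 2 defines the problem, and Section 3 develops the reduction behind the lower bounds. Section 4 gives a matching algorithm and the three theorems. Section 5 lists what remains open.

## 2. Problem Setting: The Cost of Keeping $d$ Kernels

Consider examples $(x_i,y_i)\in\mathbb R^p\times\{-1,+1\}$, $i\in[N]$, and a pool of kernels $\kappa_1,\dots,\kappa_m$ with $\kappa_j(x,x)=1$. Let $\mathcal H_j$ be the reproducing kernel Hilbert space (RKHS) of $\kappa_j$. A classifier is a tuple of functions $f_j\in\mathcal H_j$, and it predicts with $f=\sum_jf_j$. Write $\|f\|=\sum_j\|f_j\|_{\mathcal H_j}$ and $J(f)=\{j:f_j\ne0\}$. For $\lambda>0$, let $f^*$ minimize

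$$\mathcal L(f)=\frac1{2N}\sum_{i=1}^N(f(x_i)-y_i)^2+\lambda\|f\|.$$

By strict convexity of the loss, all minimizers have the same fitted values, and hence the same $\|f^*\|$. For a family $\mathcal F$ of kernels, define

$$\rho_d(\mathcal F,\lambda)=\sup\frac{\min_{|J(f)|\le d}\mathcal L(f)-\mathcal L(f^*)}{\|f^*\|^2},\qquad \rho_d(\mathcal F)=\sup_{\lambda>0}\rho_d(\mathcal F,\lambda).$$

The first supremum is over all samples and all finite pools from $\mathcal F$ with $f^*\neq0$. We assume $d\ge2$ throughout. The bound of Jin et al. (2013) gives $\rho_d(\mathcal F)\le2/(d-1)$.

We consider three families on $\mathbb R^p$, where $|\cdot|$ is the Euclidean norm.

- $\mathcal I_p(\Lambda)$ contains $\exp(-\theta|x-x'|^2)$ for $1\le\theta\le\Lambda$, where $\Lambda>1$.
- $\mathcal G_{p,q}$ contains $\exp(-\sum_{l=1}^q\theta_l|x^l-x'^l|^2)$ for all $\theta_l\ge0$. Here $x=(x^1,\dots,x^q)$ is a fixed split of the features into $q$ nonempty groups. The case $q=1$ gives the isotropic kernels, and $q=p$ gives one bandwidth per feature.
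- $\mathcal M_p$ contains $\exp(-(x-x')^\top A(x-x'))$ for all $A\succeq0$.

Positive constants $c,C$ depend only on their subscripts and may change from line to line.

Let $\mu$ be the empirical distribution of the inputs, $\|\cdot\|_\mu$ the norm of $L_2(\mu)$, and $\bar y(x)$ the mean label at $x$. Up to an additive constant, $\mathcal L(f)=\frac12\|f-\bar y\|_\mu^2+\lambda\|f\|$. Put $r=\bar y-f^*$ and $T_jr=\int\kappa_j(x,\cdot)r(x)\,d\mu(x)$. Then $f^*$ is optimal if and only if

$$\|T_jr\|_{\mathcal H_j}\le\lambda\ \text{ for all }j,\qquad T_jr=\lambda f_j^*/\|f_j^*\|_{\mathcal H_j}\ \text{ for }j\in J(f^*).\tag{1}$$

We have $\langle r,f_j\rangle_\mu=\langle T_jr,f_j\rangle_{\mathcal H_j}$, and so $\langle r,f^*\rangle_\mu=\lambda\|f^*\|$. Expanding the square now gives

$$\mathcal L(f)-\mathcal L(f^*)=\frac12\|f-f^*\|_\mu^2+\sum_j\Big(\lambda\|f_j\|_{\mathcal H_j}-\langle T_jr,f_j\rangle_{\mathcal H_j}\Big).\tag{2}$$

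## 3. Warmup: From Gram Matrices to Hard Instances

A lower bound for approximation by $d$ fixed functions does not directly apply to MKL, because the learner may refit each selected kernel over its whole RKHS. The sum in (2) charges for this refitting. If the residual makes all constraints in (1) tight, the charge is large enough to recover the bound.

**Lemma 1.** *Let $\kappa_1,\dots,\kappa_m\in\mathcal F$ with $m>d$. Let $\alpha$ be a finitely supported nonnegative measure of mass $|\alpha|$ such that each*

$$g_j=\int\kappa_j(z,\cdot)\,d\alpha(z)$$

*has norm one in $\mathcal H_j$. Suppose that the Gram matrix of the $g_j$ in $L_2(\nu)$ is at least $\sigma^2I$, for some finitely supported probability measure $\nu$. Then*

$$\rho_d(\mathcal F,\lambda)\ge\frac{(m-d)\sigma^2}{16m^2}\qquad\text{for all }\lambda\le\frac1{4|\alpha|}.$$

Appendix A contains the proof. A unit mass at the origin always satisfies the norm condition. It gives $g_j=\kappa_j(0,\cdot)$ and permits every $\lambda\le1/4$.

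As a first example, let $p=m=2d$, let $\nu$ be uniform on $\{0,1\}^p$, and let $g_j(x)=e^{-Bx_j^2}$. As $B\to\infty$, the Gram matrix tends to $(I+\mathbf 1\mathbf 1^\top)/4$, so $\rho_d(\mathcal G_{2d,2d})\ge1/(256d)$. Any improvement on $1/d$ must therefore depend on the number of kernel parameters.

In fixed dimension we will start from many functions and extract a well-conditioned subset.

**Lemma 2.** *If the operator $\Sigma=\frac1n\sum_{j=1}^ng_j\otimes g_j$ on $L_2(\nu)$ has $8d$ eigenvalues that are at least $\eta>0$, then some $2d$ of the $g_j$ have Gram matrix at least $2d\eta I$.*

**Proof.** We use the following case of the restricted invertibility theorem of Spielman and Srivastava (2012). If $\sum_{j=1}^nv_jv_j^\top=I_k$, then some $\lfloor k/4\rfloor$ of the $v_j$ have Gram matrix at least $\frac k{4n}I$.

Let $P$ project onto the top $k=8d$ eigenvectors of $\Sigma$, and take $v_j=n^{-1/2}\Sigma^{-1/2}Pg_j$. For coefficients $t$ on the selected set,

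$$\Big\|\sum_jt_jg_j\Big\|_\nu^2\ge n\eta\Big\|\sum_jt_jv_j\Big\|^2\ge2d\eta|t|^2.\qquad\blacksquare$$

## 4. Optimal Rates for Gaussian Kernels

### 4.1 A Two-Stage Algorithm

Jin et al. (2013) observe that keeping the $d$ largest weights of $f^*$ can fail when kernels are duplicated. Rounding the weights avoids this problem. For $j\in J(f^*)$, put $g_j=f_j^*/\|f_j^*\|_{\mathcal H_j}$ and $w_j=\|f^*_j\|_{\mathcal H_j}/\|f^*\|$. By (1) and (2), any nonnegative weights $w'$ on $J(f^*)$ give a classifier $f=\|f^*\|\sum_jw_j'g_j$ with

$$\mathcal L(f)-\mathcal L(f^*)=\frac{\|f^*\|^2}2\Big\|\sum_j(w'_j-w_j)g_j\Big\|_\mu^2.\tag{3}$$

We measure the dependence among the active kernels by

$$\tau_k=\min_{\dim V\le k}\ \sum_jw_j\operatorname{dist}_\mu(g_j,V)^2,\tag{4}$$

where $V$ ranges over subspaces of $L_2(\mu)$. This is the sum of all but the $k$ largest eigenvalues of $\sum_jw_j\,g_j\otimes g_j$. It does not change when a kernel's weight is split among copies.

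> **Algorithm 1: Solve and Round** (for $d\ge5$)
>
> 1. Compute $f^*$, $g_j$ and $w_j$. Set $k=\lfloor(d-2)/3\rfloor$ and $u=kw$.
> 2. Let $P$ project onto an optimal $V$ in (4), and set $h_j=g_j-Pg_j$.
> 3. While the set $S$ of non-integer coordinates of $u$ has more than $2k+2$ elements:
>    - Find $v\neq0$ supported on $S$ with $\sum_jv_j=0$, $\sum_jv_jPg_j=0$ and $\|\sum_jv_jh_j\|_\mu^2\le2\sum_jv_j^2\|h_j\|_\mu^2$.
>    - Move $u$ along $v$ or $-v$ until a further coordinate becomes an integer. Choose the direction at random so that the move has mean zero.
> 4. Output $f=\|f^*\|\sum_j(u_j/k)g_j$.

The rounding follows the cube method of Deville and Tillé (2004), with a variance condition of the kind used by Bansal (2019). Related spectral bounds for quadrature and thinning appear in Hayakawa et al. (2022) and Carrell et al. (2025).

**Lemma 3.** *Algorithm 1 uses at most $d$ kernels, and $\mathrm E\,\mathcal L(f)-\mathcal L(f^*)\le\|f^*\|^2\tau_k/k$.*

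The proof is in Appendix B. Since $\rho_d\le2$, the cases $d<5$ affect only the constants below.

### 4.2 One Bandwidth in a Bounded Range

**Theorem 4.** *For $\lambda\le1/4$,*

$$\frac{\exp\big(-\pi^2d/\ln\frac{\Lambda+1}2\big)}{16(\Lambda+1)(d+1)^3}\le\rho_d(\mathcal I_p(\Lambda),\lambda)\le\rho_d(\mathcal I_p(\Lambda))\le8(2\Lambda)^p\exp\Big(-\frac{\pi^2(d-1)}{\ln(16\Lambda)}\Big).$$

**Proof.** The upper bound is proved in Appendix C. For the lower bound, let $h=\frac1d\ln\frac{\Lambda+1}2$. For $j=0,\dots,d$, set $s_j=2e^{jh}$ and $\theta_j=s_j-1\in[1,\Lambda]$.

Choose a distribution of $x$ under which $|x|^2$ has density $2e^{-2t}$ on $t>0$. The functions $g_j(x)=e^{-\theta_j|x|^2}$ then have Gram matrix $G_{ij}=2/(s_i+s_j)$. By Cauchy's determinant formula,

$$\frac1{(G^{-1})_{jj}}=\frac1{s_j}\prod_{i\ne j}\tanh^2\frac{|i-j|h}2\ge\frac1{\Lambda+1}\exp\Big(-\frac4h\int_0^\infty\ln\coth\frac t2\,dt\Big)=\frac{e^{-\pi^2/h}}{\Lambda+1}.$$

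The least eigenvalue of $G$ is at least $1/\operatorname{tr}G^{-1}\ge e^{-\pi^2/h}/((d+1)(\Lambda+1))$. Finitely supported measures approximate $G$ arbitrarily well, so Lemma 1 with $m=d+1$ gives the bound. $\blacksquare$

**Remark:** The constant $\pi^2$ is sharp as $\Lambda\to\infty$. Exponents of this form are familiar from approximation by exponential sums (Braess and Hackbusch, 2005). Here the geometric rate comes from strong dependence among the kernels.

### 4.3 Free Bandwidths

The rate in Theorem 4 degenerates as $\Lambda$ grows. The next lemma, proved in Appendix D, controls all scales at once. It is an application of the maximal ergodic inequality of Yeadon (1977).

**Lemma 5.** *For every finitely supported probability measure $\mu$ on $\mathbb R^p$ and every $k\ge1$, there is a subspace $V\subset L_2(\mu)$ with $\dim V\le k$ such that*

$$\operatorname{dist}_\mu(g,V)^2\le C_p\frac{\ln^{2q-2}(2k)}k$$

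*for all $g$ in the RKHS unit ball of any kernel in $\mathcal G_{p,q}$.*

For sparse MKL, every one of these logarithms is necessary.

**Theorem 6.** *For $1\le q\le p$ and $\lambda\le1/4$,*

$$c_q\frac{\ln^{2q-2}d}{d^2}\le\rho_d(\mathcal G_{p,q},\lambda)\le\rho_d(\mathcal G_{p,q})\le C_p\frac{\ln^{2q-2}d}{d^2}.$$

**Proof.** Lemmas 3 and 5 give the upper bound.

For the lower bound, fix a coordinate vector $e_l$ in each group. Let $\nu$ be uniform on the points $x_a=\sum_lB^{-a_l}e_l$, $a\in[n]^q$. For $j\in[n]^q$, let $\kappa_j$ have parameters $\theta_l=B^{2j_l-1}$. As $B\to\infty$,

$$g_j(x_a)=\kappa_j(0,x_a)=\prod_l\exp\big(-B^{2(j_l-a_l)-1}\big)\longrightarrow\prod_l\mathbf 1[j_l\le a_l].$$

The limit is the $q$-th tensor power of the $n\times n$ triangular matrix of ones. The $i$-th singular value of that triangular matrix is

$$\Big(2\sin\frac{(2i-1)\pi}{4n+2}\Big)^{-1}\ge\frac n{\pi i}.$$

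Thus the limit of $n^{-q}\sum_jg_j\otimes g_j$ has, for each $i\in[n]^q$, an eigenvalue of at least $\pi^{-2q}(i_1\cdots i_q)^{-2}$.

The number of positive integer tuples with $i_1\cdots i_q\le n$ is asymptotic to $n\ln^{q-1}n/(q-1)!$. It therefore reaches $8d$ for some $n\le C_qd/\ln^{q-1}d$. For this $n$ and large $B$, Lemma 2 applies with $\eta=\frac12\pi^{-2q}n^{-2}$. Lemma 1 with $m=2d$ then gives $\rho_d(\mathcal G_{p,q},\lambda)\ge\eta/32$. $\blacksquare$

**Remark:** With $p=q=1$ and $\lambda=1/4$, the hard instances have $\|f^*\|$ arbitrarily close to $1/4$. So the gap itself is $\Omega(d^{-2})$ for ordinary Gaussian kernels on the line. The same tensor power was used by Matoušek et al. (2020) to bound the discrepancy of boxes from below.

### 4.4 A Full Metric

When the metric may rotate, the dimension enters the exponent of $d$. The lower bounds come from thin slabs.

**Lemma 7.** *For $D\ge2$, there are a finitely supported probability measure $\nu$ on $\mathbb R^D$ and $2d$ functions $g_j(x)=\exp(-(a_j^\top x-b_j)^2)$, with no two $a_j$ parallel, whose Gram matrix in $L_2(\nu)$ is at least $c_Dd^{-1/D}I$.*

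**Lemma 8.** *For any sample and any pool from $\mathcal M_p$:*

*(a) $\tau_k\le Cp^2k^{-1/p}$.*

*(b) If $p\ge3$, then $\tau_k\le C_p\lambda^{-2}k^{-1/(p-1)}$.*

These lemmas are proved in Appendices E and F.

**Theorem 9.** *(a) For $p\ge2$,*

$$c_p\,d^{-1-1/p}\le\rho_d(\mathcal M_p)\le Cp^2\,d^{-1-1/p}.$$

*The lower bound holds for $\rho_d(\mathcal M_p,\lambda)$ whenever $\lambda\le1/(8d)$.*

*(b) For $p\ge3$ and $\lambda\le1/4$,*

$$c_p\,d^{-1-1/(p-1)}\le\rho_d(\mathcal M_p,\lambda)\le C_p\lambda^{-2}\,d^{-1-1/(p-1)}.$$

**Proof.** Both upper bounds follow from Lemmas 3 and 8.

For the lower bound in (b), apply Lemma 7 with $D=p-1$ and place $\nu$ on the hyperplane $x_p=1$. On this hyperplane $g_j=\kappa_j(0,\cdot)$, where $\kappa_j$ has matrix $A_j=(a_j,-b_j)(a_j,-b_j)^\top$. Lemma 1 gives the bound.

For (a), apply Lemma 7 with $D=p$, and let $A_j=a_ja_j^\top$ and $m=2d$. The hyperplanes $a_j^\top x=b_j$ need not share a point, so we construct a different $\alpha$. The idea is to spread mass along each hyperplane, where only its own kernel sees that mass as concentrated.

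Choose $z_j$ with $a_j^\top z_j=b_j$. Since no two $a_j$ are parallel, we can choose $v_j\perp a_j$ with $a_i^\top v_j\ne0$ for all $i\ne j$. Let $\alpha_j$ be the uniform probability measure on $\{z_j+sv_j:s\in[M]\}$, and let $e_{ij}=\int\kappa_i(z,\cdot)\,d\alpha_j(z)$. Then $e_{ii}=g_i$ has norm one. For $i\neq j$,

$$\|e_{ij}\|_{\mathcal H_i}^2=\frac1{M^2}\sum_{s,s'\in[M]}e^{-(s-s')^2(a_i^\top v_j)^2}\longrightarrow0\qquad(M\to\infty).$$

Take $M$ so large that all these norms are at most $\varepsilon<1/m$. For $t\in[0,1]^m$, put $F_i(t)=\|\sum_jt_je_{ij}\|_{\mathcal H_i}-1$. Then $F_i<0$ on the face $t_i=0$. Since the kernels are nonnegative, $F_i\ge0$ on the face $t_i=1$. By the Poincaré–Miranda theorem, continuous functions with these boundary signs have a common zero $t$.

The measure $\alpha=\sum_jt_j\alpha_j$ satisfies the norm condition of Lemma 1 and has mass at most $2d$. From $F_i(t)=0$ we get $|t_i-1|\le m\varepsilon$. Hence $\int\kappa_i(z,\cdot)\,d\alpha(z)$ is within $2m\varepsilon$ of $g_i$ in $\mathcal H_i$, and so also uniformly. For small $\varepsilon$, the Gram matrix of these functions is at least $\frac12c_pd^{-1/p}I$. Lemma 1 completes the proof. $\blacksquare$

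## 5. Conclusion

For Gaussian pools in fixed dimension, the $1/d$ guarantee for sparse MKL can be improved, and we have determined by how much. One bounded bandwidth gives a geometric rate. Free bandwidths give $d^{-2}$, with two logarithms for each bandwidth after the first. A full metric improves on $1/d$ only by a factor $d^{-1/p}$.

The lower bounds are worst-case statements: the sample and the pool depend on $d$, and the learner selects from the pool. The upper bounds solve the full MKL problem first, and we do not know whether greedy selection attains them. We have also not determined the sharp dependence on $p$, or the rate for $\mathcal M_2$ at fixed $\lambda$.

## Appendix A. [Proof of Lemma 1]

We first allow real sample weights and real mean labels. Set

$$\mu=\frac\nu2+\frac\alpha{2|\alpha|},\qquad r=\lambda\frac{d\alpha}{d\mu},\qquad f_j^*=\frac\lambda mg_j,\qquad\bar y=r+f^*.$$

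Since $1=\|g_j\|_{\mathcal H_j}\le|\alpha|$, we have $|f^*(x)|\le\lambda\le1/4$. Also $0\le r\le2\lambda|\alpha|\le1/2$, so $|\bar y|\le3/4$. As $T_jr=\lambda g_j$, condition (1) shows that $f^*$ is optimal, and $\|f^*\|=\lambda$.

Take any $f$ with $|J(f)|\le d$. Put $\gamma_j=\|f_j\|_{\mathcal H_j}/\lambda$, $\Gamma=\sum_j\gamma_j$ and $h_j=f_j-\lambda\gamma_jg_j$. Then

$$\|h_j\|_{\mathcal H_j}^2=2\gamma_j\big(\lambda\|f_j\|_{\mathcal H_j}-\langle T_jr,f_j\rangle_{\mathcal H_j}\big).$$

Moreover $\lambda\sum_j(\gamma_j-1/m)g_j=(f-f^*)-\sum_jh_j$. Using $\|h_j\|_\mu\le\|h_j\|_{\mathcal H_j}$, Cauchy–Schwarz and (2), we obtain

$$\lambda^2\Big\|\sum_j\Big(\gamma_j-\frac1m\Big)g_j\Big\|_\mu^2\le(1+\Gamma)\Big(\|f-f^*\|_\mu^2+\sum_{j\in J(f)}\frac{\|h_j\|_{\mathcal H_j}^2}{\gamma_j}\Big)=2(1+\Gamma)\big(\mathcal L(f)-\mathcal L(f^*)\big).$$

Since $\mu\ge\nu/2$, it follows that

$$\frac{\mathcal L(f)-\mathcal L(f^*)}{\|f^*\|^2}\ge\frac{\sigma^2}4\cdot\frac{\sum_j(\gamma_j-1/m)^2}{1+\Gamma}.$$

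If $\Gamma\le3$, the last fraction is at least $(m-d)/(4m^2)$, because at least $m-d$ of the $\gamma_j$ vanish. If $\Gamma>3$, it is at least $(\Gamma-1)^2/(m(1+\Gamma))\ge1/m$. This proves the bound for the weighted problem.

Now approximate $\mu$ and $\bar y$ by rational values on the same finite support. Each approximation comes from a sample with repeated inputs and labels $\pm1$. By the representer theorem, we may restrict each $f_j$ to a fixed finite-dimensional space. All minimizers, with or without the closed constraint $|J(f)|\le d$, lie in the compact set $\|f\|\le1/(2\lambda)$.

The objectives converge uniformly on this set, so both minima converge. Limit points of unconstrained minimizers are minimizers of the weighted problem and so have norm $\lambda$. Hence the ratios defining $\rho_d$ converge as well. $\blacksquare$

## Appendix B. [Proof of Lemma 3]

We first show that the direction $v$ exists. The two linear conditions define a subspace $W\subset\mathbb R^S$ of dimension at least $|S|-k-1\ge|S|/2$. If the map $v\mapsto(v_j\|h_j\|_\mu)_j$ has a nonzero null vector in $W$, that vector works.

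Otherwise the image of $W$ has dimension at least $|S|/2$. The positive semidefinite form $t\mapsto\|\sum_{j\in S}t_jh_j/\|h_j\|_\mu\|_\mu^2$, with $0/0=0$, has trace at most $|S|$. Its least eigenvalue on the image is therefore at most $2$, and the corresponding eigenvector gives $v$.

The loop ends after at most $m$ moves and preserves $u\ge0$ and $\sum_ju_j=k$. The final vector has at most $k$ positive integer coordinates and at most $2k+2$ non-integer ones. So it has at most $d$ nonzero coordinates.

The vector $u$ is a martingale. Each $u_j-\lfloor kw_j\rfloor$ stays in $[0,1]$ and has mean at most $kw_j$, so $\mathrm E(u_j-kw_j)^2\le kw_j$. The vector $\sum_ju_jPg_j$ never changes. Orthogonality of martingale increments and the condition on $v$ give

$$\mathrm E\Big\|\sum_j(u_j-kw_j)g_j\Big\|_\mu^2=\mathrm E\Big\|\sum_j(u_j-kw_j)h_j\Big\|_\mu^2\le2\sum_j\|h_j\|_\mu^2\,\mathrm E(u_j-kw_j)^2\le2k\tau_k.$$

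Dividing by $k^2$ and applying (3) proves the lemma. $\blacksquare$

## Appendix C. [Proof of the Upper Bound in Theorem 4]

We use Zolotarev's bound (see Beckermann and Townsend, 2017, Section 3). For $0<a<b$ and $k\geq1$, there are distinct $z_1,\dots,z_k\in[a,b]$ such that $B(z)=\prod_i\frac{z-z_i}{z+z_i}$ satisfies

$$B(z)^2\le4\exp\big(-\pi^2k/\ln(4b/a)\big)\qquad\text{on }[a,b].$$

Take $[a,b]=[1/4,\Lambda]$ and $k=d-1$. We also use the Fourier representation

$$e^{-\theta|x|^2}=\int e^{\mathrm i\omega^\top x}\phi_\theta(\omega)\,d\omega,\qquad\phi_\theta(\omega)=(4\pi\theta)^{-p/2}e^{-|\omega|^2/(4\theta)}.\tag{5}$$

Let $\bar\theta$ be the largest parameter of an active kernel. Put $U(\omega)=|\omega|^2/(4\bar\theta)$ and $R(\omega)=\lambda^{-1}\int e^{-\mathrm i\omega^\top x}r(x)\,d\mu(x)$. By (1), $\int|R|^2\phi_{\bar\theta}=1$. For $\operatorname{Re}z>0$, define

$$F_x(z)=\int e^{\mathrm i\omega^\top x}R(\omega)\,e^{-(z-1/4)U(\omega)}\phi_{\bar\theta}(\omega)\,d\omega.$$

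This function is analytic, and it is real for real $z$. Cauchy–Schwarz gives $|F_x(z)|^2\le\int e^{U/2}\phi_{\bar\theta}=2^{p/2}$. For active $j$, put $s_j=\bar\theta/\theta_j\in[1,\Lambda]$. Then (1) and (5) give

$$g_j(x)=s_j^{p/2}F_x(s_j-3/4).$$

If a bounded analytic function $F$ on the half-plane vanishes at all $z_i$, the Schwarz lemma gives $|F(z)|\le|B(z)|\,\|F\|_\infty$. By the Hahn–Banach theorem, there are then coefficients $t_i(z)$ such that

$$\Big|F(z)-\sum_it_i(z)F(z_i)\Big|\le|B(z)|\,\|F\|_\infty$$

for every bounded analytic $F$. Apply this to each $F_x$ and take real parts. The span $V$ of the $d-1$ functions $x\mapsto F_x(z_i)$ satisfies

$$\max_j\operatorname{dist}_\mu(g_j,V)^2\le\delta^2:=4(2\Lambda)^p\exp\big(-\pi^2(d-1)/\ln(16\Lambda)\big).$$

By Carathéodory's theorem, some probability vector $w'$ on $J(f^*)$ with at most $d$ nonzero entries has $\sum_j(w'_j-w_j)g_j\perp V$. This difference has norm at most $2\delta$. So (3) bounds the gap by $2\delta^2\|f^*\|^2$. $\blacksquare$

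## Appendix D. [Proof of Lemma 5]

Let $\mu$ have masses $\mu_a$ at the points $x_a$. Identify $g\in L_2(\mu)$ with the vector $(\sqrt{\mu_a}\,g(x_a))_a$. For real symmetric $X$, define

$$\Phi^l_t(X)_{ab}=e^{-t|x_a^l-x_b^l|^2}X_{ab}.$$

For each $l$, these maps form a semigroup. They are self-adjoint for the trace inner product, fix $I$ and preserve the trace. By the Schur product theorem, they also preserve positive semidefiniteness.

Let $X_0=(\sqrt{\mu_a\mu_b})_{ab}$, which has trace one. The weighted kernel matrix is $K_\theta=\Phi^q_{\theta_q}\cdots\Phi^1_{\theta_1}(X_0)$. The reproducing property gives $(u^\top g)^2\le u^\top K_\theta u$ for $g$ in the RKHS unit ball. It therefore suffices to bound $u^\top K_\theta u$ for unit vectors $u\perp V$. We drop the index $l$ in the first two steps.

**Step 1: one bandwidth.** We claim that for $X\succeq0$ and $k\ge1$, there is a subspace $V$ with $\dim V\le k$ and

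$$u^\top\Phi_t(X)u\le\frac{4p\operatorname{tr}X}k|u|^2\qquad\text{for all }u\perp V,\ t\ge0.\tag{6}$$

We begin with Yeadon's inequality (see also Junge and Xu, 2007, Lemma 1.2), and include his argument for real matrices. Assume $X\neq0$, and let $\epsilon=\operatorname{tr}X/k$. Fix a step $h>0$ and an integer $M$, and put $B_n=\sum_{i=0}^{n-1}\Phi_{ih}(X)-n\epsilon I$. Maximize $\sum_{n=1}^M\operatorname{tr}(B_nY_n)$ over $Y_n\succeq0$ with $Y=\sum_nY_n\preceq I$.

Since $B_n=B_1+\Phi_h(B_{n-1})$, the maximum equals

$$\operatorname{tr}(B_1Y)+\sum_{n=2}^M\operatorname{tr}\big(B_{n-1}\Phi_h(Y_n)\big).$$

The tuple $(\Phi_h(Y_2),\dots,\Phi_h(Y_M),0)$ is feasible, so $\operatorname{tr}(B_1Y)\ge0$. Hence $\epsilon\operatorname{tr}Y\le\operatorname{tr}(XY)\le\operatorname{tr}X$, and $V=\ker(I-Y)$ has dimension at most $k$. For $u\perp V$, adding a small positive multiple of $uu^\top$ to any $Y_n$ preserves feasibility. Thus $u^\top B_nu\le0$ for all $n\le M$.

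Let $h\to0$ and $Mh\to\infty$, and pass to a convergent subsequence of the subspaces $V$. In the limit,

$$\frac1t\int_0^tu^\top\Phi_s(X)u\,ds\le\epsilon|u|^2\qquad\text{for all }u\perp V,\ t>0.$$

We remove the average as in Stein and Strömberg (1983). By (5), in the dimension of the group, $u^\top\Phi_t(X)u$ is the integral of a fixed nonnegative function against $\phi_t$. For $t\le s\le t(1+1/p)$ we have $\phi_t\le\sqrt e\,\phi_s$. Averaging over these $s$ gives

$$u^\top\Phi_t(X)u\le\sqrt e\,(p+1)\epsilon|u|^2\le4p\epsilon|u|^2.$$

The case $t=0$ follows by continuity. This proves (6).

**Step 2: a common majorant.** This step is a finite-dimensional form of the interpolation used for noncommutative maximal functions (Junge and Xu, 2007; Conde-Alonso et al., 2019).

Let $L=\lceil\log_2k\rceil$. Let $W_0=\{0\}$, and let $W_i$ be the sum of the subspaces that (6) provides for the dimensions $2,4,\dots,2^i$. For $i<L$, let $E_i$ project onto $W_{i+1}\cap W_i^\perp$, which has dimension at most $2^{i+1}$. Let $E_L$ project onto $W_L^\perp$. These projections sum to $I$.

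By Cauchy–Schwarz and (6), with the trivial bound $\Phi_t(X)\preceq(\operatorname{tr}X)I$ for $i=0$,

$$\Phi_t(X)\preceq(L+1)\sum_{i=0}^LE_i\Phi_t(X)E_i\preceq4p(L+1)(\operatorname{tr}X)\sum_{i=0}^L2^{-i}E_i.$$

Let $Z$ collect the terms with $i<L$, and put $\beta=8p(L+1)^2$. Then $Z\succeq0$ does not depend on $t$, and

$$\Phi_t(X)\preceq Z+\frac{\beta\operatorname{tr}X}kI,\qquad\operatorname{tr}Z\le\beta\operatorname{tr}X.\tag{7}$$

**Step 3: iteration.** Apply (7) to the groups $1,\dots,q-1$ in turn. Since each map fixes $I$ and preserves order, we obtain $Z'\succeq0$, independent of $\theta$, with $\operatorname{tr}Z'\le\beta^{q-1}$ and

$$\Phi^{q-1}_{\theta_{q-1}}\cdots\Phi^1_{\theta_1}(X_0)\preceq Z'+\frac{(q-1)\beta^{q-1}}kI.$$

Now apply (6) to $Z'$ and the last group. This gives $u^\top K_\theta u\le(4p+q)\beta^{q-1}/k$ for all $\theta$ and all unit vectors $u\perp V$. $\blacksquare$

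## Appendix E. [Proof of Lemma 7]

Let $\nu$ be uniform on the grid $[n]^D$, and write $g_{a,b}(x)=e^{-(a^\top x-b)^2}$. For $a\sim N(0,I_D)$ and $\xi\sim N(0,1)$,

$$\mathrm E_a\int_{\mathbb R}g_{a,b}(x)g_{a,b}(x')\,db=\sqrt{\pi/2}\;\mathrm E_a\,e^{-(a^\top(x-x'))^2/2}=\sqrt{\pi/2}\;\mathrm E_\xi\,e^{-\xi^2|x-x'|^2/2}.\tag{8}$$

The matrix inside the last expectation is positive semidefinite for every $\xi$. Once $|\xi|$ exceeds a constant depending on $D$, we have $\sum_{z\in\mathbb Z^D\setminus\{0\}}e^{-\xi^2|z|^2/2}\le1/2$. For those $\xi$ the matrix is at least $I/2$, by diagonal dominance. Hence the matrix (8) is at least $c_DI$ for all $n$.

Restrict the integral to $|b|\le n(1+\sqrt D|a|)$. Outside this range, $|a^\top x-b|>n$ at every grid point. So the restriction changes (8) by at most $n^D\int_{|t|>n}e^{-t^2}dt$ in operator norm. This is below $c_D/2$ once $n\ge n_0(D)$.

The restricted measure on $(a,b)$ has mass at most $2n(D+1)$. Normalize it to a probability measure. Then the operator $\mathrm E\,g_{a,b}\otimes g_{a,b}$ on $L_2(\nu)$ is at least $c_Dn^{-D-1}I$.

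By the law of large numbers, some finite independent sample of pairs $(a,b)$ satisfies the same bound with half the constant. Almost surely, no two of its vectors $a$ are parallel. Take $n=\max(n_0,\lceil(8d)^{1/D}\rceil)$ and apply Lemma 2 with $\eta=c_Dd^{-1-1/D}$. $\blacksquare$

## Appendix F. [Proof of Lemma 8]

**Part (a).** We bound squared increments of the $g_j$ by a measure of separating hyperplanes.

Let $H$ be the RKHS of $e^{-(s-s')^2}$ on $\mathbb R$. By (5) and Plancherel's theorem, each $h\in H$ satisfies

$$\int(h^2+h'^2)\le2\pi\sup_\omega\big[(1+\omega^2)\phi_1(\omega)\big]\,\|h\|_H^2\le4\|h\|_H^2.$$

By (1), $g_j$ is a finite kernel expansion. So $g_j(x)=G(A_j^{1/2}x)$, where $G$ is a finite kernel expansion of norm one in $H^{\otimes p}$. Let $G_i(s)\in H^{\otimes(p-1)}$ be obtained by fixing the $i$-th variable of $G$ at $s$, and put $e_i(s)=\|G_i(s)\|^2+\|G_i'(s)\|^2$. Expanding in an orthonormal basis gives $\int e_i\le4$. For $s<s'$,

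$$\|G_i(s')-G_i(s)\|^2\le8\int_s^{s'}e_i.\tag{9}$$

If $s'-s\le1$, this follows from Cauchy–Schwarz. Otherwise it follows from

$$\sup_{[s,s']}\|G_i\|^2\le\int_s^{s'}\big(\|G_i\|^2+2\|G_i\|\|G_i'\|\big)\le2\int_s^{s'}e_i.$$

Let $S_x=\{(a,b)\in\mathbb R^p\times\mathbb R:a^\top x>b\}$. Define a measure $\eta_j$ as the sum over $i$ of the measures in which $a$ is the $i$-th row of $A_j^{1/2}$ and $b$ has density $8p\,e_i(b)$. Its mass is at most $32p^2$. Change the arguments of $G$ one at a time, and bound each increment by (9), using that the RKHS norm dominates the supremum norm. This gives

$$|g_j(x)-g_j(x')|^2\le\eta_j(S_x\triangle S_{x'}).$$

The family $\{S_x\}$ has VC dimension at most $p$, because $p+1$ affine inequalities on $\mathbb R^p$ cannot take all $2^{p+1}$ truth patterns. By Haussler (1995), a subfamily that is $\epsilon$-separated in symmetric difference under a probability measure has at most $e(p+1)(2e/\epsilon)^p$ members.

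Apply this to the normalization of $\eta=\sum_jw_j\eta_j$ and to a maximal separated set of inputs. We obtain a map $x\mapsto\hat x$ on the support of $\mu$, taking at most $k$ values, with $\eta(S_x\triangle S_{\hat x})\le Cp^2k^{-1/p}$. Let $V$ be the space of functions of $\hat x$. Then

$$\tau_k\le\int\sum_jw_j|g_j(x)-g_j(\hat x)|^2\,d\mu(x)\le Cp^2k^{-1/p}.$$

**Part (b).** Let $\nu$ be the law of $x-x'$ for independent $x,x'\sim\mu$, and let $\psi_j(z)=e^{-z^\top A_jz}$. Since $\mathcal L(f^*)\le\mathcal L(0)$, we have $\|r\|_\mu\le1$. The map

$$\psi\mapsto\lambda^{-1}\int\psi(\cdot-x')\,r(x')\,d\mu(x')$$

thus has norm at most $1/\lambda$ from $L_2(\nu)$ to $L_2(\mu)$. By (1), it sends $\psi_j$ to $g_j$. With $D=p-1\ge2$, it suffices to show

$$\min_{\dim V\le k}\sum_jw_j\operatorname{dist}_\nu(\psi_j,V)^2\le C_pk^{-1/D}.\tag{10}$$

Write $A_j=\sum_{i=1}^pa_{ji}a_{ji}^\top$. The left side of (10) is an eigenvalue tail of the matrix $\sqrt{w_jw_{j'}}\langle\psi_j,\psi_{j'}\rangle_\nu$. It is continuous in the weights, the vectors $a_{ji}$ and the atoms of $\nu$. It is unchanged by splitting a weight among copies or by replacing an atom $z$ with $-z$. We may therefore assume the following.

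- All weights equal $1/m$, with $m$ as large as we like.
- Every atom has the form $z=z_p(u,1)$ with $z_p>0$ and $u\in\mathbb R^D$.
- The $n=pm$ hyperplanes $\{u:a_{ji}^\top(u,1)=0\}$ are in general position.

We use the hierarchical cuttings of Chazelle (1993). For $n$ hyperplanes in $\mathbb R^D$, there are successively finer decompositions $\Xi_0=\{\mathbb R^D\},\Xi_1,\dots$ into possibly unbounded closed simplices with disjoint interiors. As long as $b^\ell\le n$, they satisfy $|\Xi_\ell|\le C_Db^{\ell D}$, and the interior of each cell of $\Xi_\ell$ meets at most $nb^{-\ell}$ hyperplanes. Here $b>1$ depends only on $D$.

Fix a depth $L$. Assign each atom to a nested chain of cells containing its $u$, and let $\nu(\Delta)$ be the mass assigned to the cell $\Delta$. Say that $j$ *crosses* $\Delta$ if one of its $p$ hyperplanes meets the interior of $\Delta$. For $\Delta\in\Xi_\ell$ with $\ell\ge1$, let $J_\Delta$ contain the indices that cross the parent of $\Delta$ but not $\Delta$ itself. Their total weight is at most $pb^{1-\ell}$.

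On $\Delta$, the kernels in $J_\Delta$ become diagonal in common coordinates. To see this, intersect $\Delta$ with a cube containing all the points $u$. The result is a polytope with vertices $v_1,\dots,v_Q$, where $Q\le C_D$. Each atom assigned to $\Delta$ can be written as $z=\sum_s\xi_s(z)(v_s,1)$ with $\xi_s(z)\ge0$. For $j\in J_\Delta$, none of the functions $u\mapsto a_{ji}^\top(u,1)$ changes sign on $\Delta$. Therefore

$$z^\top A_jz=\sum_{s,t}\theta^j_{st}\,\xi_s(z)\xi_t(z),\qquad\theta^j_{st}=\sum_i\big(a_{ji}^\top(v_s,1)\big)\big(a_{ji}^\top(v_t,1)\big)\ge0.$$

In the $Q^2$ coordinates $\sqrt{\xi_s\xi_t}$, the function $\psi_j$ thus equals $\kappa(0,\cdot)$ for a kernel $\kappa\in\mathcal G_{Q^2,Q^2}$.

Apply Lemma 5 to the normalized restriction of $\nu$ to the atoms of $\Delta$, with dimension $k_\ell=\lceil b^{3(L-\ell)/2}\rceil$, and absorb the logarithms into $k_\ell^{1/4}$. We get a space $V_\Delta$ of functions supported on these atoms. It approximates the restriction of every $\psi_j$, $j\in J_\Delta$, with squared error at most $C_p\nu(\Delta)k_\ell^{-3/4}$.

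Let $V$ be the sum of all $V_\Delta$ at levels $1,\dots,L$. Since $D\ge2$,

$$\dim V\le C_p\sum_{\ell=1}^Lb^{\ell D}b^{3(L-\ell)/2}\le C_pb^{LD}.$$

For each pair $(j,z)$, either $j\in J_\Delta$ for exactly one cell in the chain of $z$, or $j$ crosses the last cell of that chain. The latter pairs have total weight at most $pb^{-L}$, and on them we approximate $\psi_j(z)\le1$ by zero. Altogether,

$$\sum_jw_j\operatorname{dist}_\nu(\psi_j,V)^2\le pb^{-L}+C_p\sum_{\ell=1}^Lb^{-\ell}b^{-9(L-\ell)/8}\le C_pb^{-L}.$$

Choosing the largest $L$ for which the dimension bound is at most $k$ proves (10). If there is no such $L\geq1$, then $k\le C_p$, and (10) holds because its left side is at most one. $\blacksquare$
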